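\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Cram\'er's theorem for monotone means of independent and identically distributed random variables}
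\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60F10, 60E15, 26E60, 62G30.}
\footnote{\textit{Key words and phrases\/}: monotone mean, deviation mean, large deviations, Chernoff's bound, stochastic order, relative entropy, convex minorant.}}

\begin{abstract}
We prove Cram\'er's large deviation theorem for every Borel measurable, symmetric, increasing and repetition invariant mean $M_n$ of independent and identically distributed real random variables. Nothing is assumed about the distribution, and the mean need not be continuous or convex. The exponential rate $J$ of $\PP(M_n\geq t)$ exists for every $t$ and is an infimum of relative entropies. If it is finite, then, for every $n$,
\[
 \PP(M_n\geq t)\leq\exp\big(-nJ+2\sqrt{nJ}+2(nJ)^{1/4}\ln(\ee n)\big),
\]
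and the coefficient of the square root is optimal. The main tool is a two-sided estimate for the probability of an arbitrary symmetric increasing event. We deduce a full large deviation principle, without moment conditions, for functionals that are increasing in the stochastic order and weakly continuous on compact intervals. Finally, we show that among smooth monotone means, Chernoff's bound $\ee^{-nJ}$ holds for both tails and all distributions exactly for the $\psi$-estimators.
\end{abstract}

\section{Introduction}

Kolmogorov \cite{Kol} determined the means that share the algebraic properties of the arithmetic mean: a sequence of continuous, strictly increasing and symmetric means is associative exactly when it is quasi-arithmetic. (Kiss and Shulman \cite{KisShu} have recently removed the continuity assumption.) Many averages used in statistics, such as trimmed means and most M-estimators, are not associative. It is therefore natural to ask which means share the \emph{probabilistic} properties of the arithmetic mean. Barczy and P\'ales \cite{BarPal} proved four classical limit theorems for the deviation means of Dar\'oczy \cite{Dar}, and they suggested studying other classes of means. This paper is about large deviations. We show that Cram\'er's theorem needs neither associativity nor an estimating equation. Symmetry, monotonicity and repetition invariance are enough, whatever the distribution of the observations.

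There are two standard routes to the large deviations of a nonlinear statistic. The first uses continuity, through Sanov's theorem and the contraction principle. See Groeneboom et al.\ \cite{GroOosRuy} for the general theory, Boistard \cite{Boi} for L-statistics, Eichelsbacher and L\"owe \cite{EicLow} for von Mises statistics, Weber \cite{Web} for risk measures and Jaffe \cite{Jaf} for Fr\'echet means. This route restricts either the statistic or the tails of the distribution. Indeed, by Schied \cite{Sch}, Sanov's theorem holds in a topology making $\nu\mapsto\int f\,\dd\nu$ continuous only if $f$ has all exponential moments. The second route uses convexity. Csisz\'ar \cite{Csi} proved a finite sample bound for completely convex sets of measures, which does not involve their closure. Our results provide a third route, which uses only the order of the real line.

Throughout, $\NN$ is the set of positive integers, $I\subset\RR$ is a nondegenerate interval, and $\cP(I)$ is the set of Borel probability measures on $I$. The words increasing and decreasing are meant in the weak sense. For $\nu,\nu'\in\cP(I)$ we write $\nu\preceq\nu'$ if $\nu([a,\infty))\leq\nu'([a,\infty))$ for all $a\in\RR$. The relative entropy is $H(\nu|\mu):=\int\ln(\dd\nu/\dd\mu)\,\dd\nu$ if $\nu\ll\mu$, and $\infty$ otherwise. The empirical measure of $x\in I^n$ is $L_x:=\frac1n\sum_{i=1}^n\delta_{x_i}$. The random variables $\xi_1,\xi_2,\ldots$ are independent and identically distributed (i.i.d.) with law $\mu\in\cP(I)$, and $\xi^{(n)}:=(\xi_1,\ldots,\xi_n)$. We use the conventions $\inf\emptyset=\infty$ and $\ln0=-\infty$.

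\begin{Def}[Monotone mean]\label{Def_mon}
A sequence of Borel measurable functions $M_n:I^n\to\RR$, $n\in\NN$, is called a monotone statistic if
\begin{enumerate}[(i)]
\item each $M_n$ is symmetric;
\item each $M_n$ is increasing in every variable;
\item it is repetition invariant, that is, $M_{kn}(x,\ldots,x)=M_n(x)$ for $k,n\in\NN$ and $x\in I^n$.
\end{enumerate}
If also $M_1(x)=x$ for $x\in I$, then it is called a monotone mean.
\end{Def}

\begin{Rem}
For a monotone statistic, $x\in I^m$ and $y\in I^n$, we have
\begin{equation}\label{eq_order}
 L_x\preceq L_y\quad\Longrightarrow\quad M_m(x)\leq M_n(y).
\end{equation}
To see this, repeat both samples to the length $mn$, sort them, and compare them term by term. In particular, a monotone mean lies between the smallest and the largest observation.
\proofend
\end{Rem}

\begin{Def}[Deviation mean]
A deviation is a function $D:I^2\to\RR$ that vanishes on the diagonal and is continuous and strictly decreasing in its second variable. The corresponding deviation mean $M_n^D(x)$ of $x\in I^n$ is the unique zero of $t\mapsto\sum_{i=1}^nD(x_i,t)$.
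\end{Def}

If $D$ is increasing in its first variable, then $(M_n^D)_{n\in\NN}$ is a monotone mean. Our starting point is the following result from \cite{BarPal}.

\begin{Thm}[Barczy and P\'ales (2021)]\label{Thm_BP}
Let $D$ be a deviation that is Borel measurable in its first variable. Suppose that $D(\xi_1,t)$ is nondegenerate and $\EE(\ee^{cD(\xi_1,t)})<\infty$ for all $t\in I$ and $c>0$, and that $\EE(D(\xi_1,t_0))=0$ for some $t_0\in I$. If $t\in I$, $t>t_0$ and $\PP(D(\xi_1,t)>0)>0$, then
\begin{equation}\label{eq_BP}
 \lim_{n\to\infty}\PP\big(M_n^D(\xi^{(n)})\geq t\big)^{1/n}
 =\sup_{n\in\NN}\PP\big(M_n^D(\xi^{(n)})\geq t\big)^{1/n}
 =\inf_{c>0}\EE\big(\ee^{cD(\xi_1,t)}\big).
\end{equation}
\end{Thm}

The proof rewrites the event as $\{\sum_{i=1}^nD(\xi_i,t)\geq0\}$ and applies Cram\'er's theorem for sums, which in fact needs no moments (see Cerf and Petit \cite{CerPet}). A general monotone mean has no such description.

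Formula \eqref{eq_BP} makes two assertions: the exponential rate exists, and it bounds the probability for every $n$ (Chernoff's bound). We prove the first one for all monotone means, all laws and all levels, and we show that the second one holds up to a correction of square root order in the exponent (Theorem \ref{Thm_Cramer}). A single mean is the worst case for all sample sizes and all rates (Theorem \ref{Thm_sharp}). Among smooth means, the correction can be dropped in both tails only when the mean is given by an estimating equation (Theorem \ref{Thm_char}).

In Section \ref{sec_cost} we define the entropy cost of a sample and compute it from a convex minorant. In Section \ref{sec_events} we show that the probability of a symmetric increasing event is governed by its cheapest sample. Sections \ref{sec_LD}, \ref{sec_sharp} and \ref{sec_char} contain the three theorems just described, and Section \ref{sec_ex} contains examples. Our upper bound follows Hoeffding's \cite{Hoe} idea of enclosing an event in the rejection region of a likelihood ratio test. Here the relevant test is that of uniformity against decreasing densities, whose maximum likelihood estimator is due to Grenander \cite{Gre}. Its null distribution is accessible through a representation of Groeneboom and Pyke \cite{GroPyk}, which goes back to Sparre Andersen \cite{Spa}. The appendix gives a version of that representation and the estimates that we need for uniform samples.

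\section{Entropy cost of a sample}\label{sec_cost}

Let $\lambda$ be the Lebesgue measure on $[0,1]$, and let $U_1,U_2,\ldots$ be i.i.d.\ with law $\lambda$. The increasing rearrangement of $u\in[0,1]^n$ is denoted by $u_{(1)}\leq\cdots\leq u_{(n)}$.

\begin{Def}
The entropy costs of a sample $x\in I^n$ and of a set $A\subset I^n$ are
\[
 K_\mu(x):=n\inf\{H(\nu|\mu):\nu\in\cP(I),\ L_x\preceq\nu\},\qquad K_\mu(A):=\inf_{x\in A}K_\mu(x).
\]
Further, for $u\in[0,1]^n$, let
\[
 G(u):=n\inf\big\{H(\rho|\lambda):\rho\in\cP([0,1]),\ \rho([0,u_{(i)}])\geq i/n,\ i=1,\ldots,n\big\},
\]
and let $G_n:=G(U_1,\ldots,U_n)$.
\end{Def}

The function $G$ is symmetric and decreasing in every variable, and $G(u)=\infty$ if $u_{(1)}=0$. We will use the decreasing quantile function $Q(v):=\max\{a:\mu([a,\infty))\geq v\}$, $v\in(0,1)$. It takes values in $I$, it maps $\lambda$ to $\mu$, and
\begin{equation}\label{eq_Q}
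 Q(v)\geq a\quad\Longleftrightarrow\quad v\leq\mu([a,\infty)).
\end{equation}

\begin{Lem}\label{Lem_cost}
(i) For $x\in I^n$, we have $K_\mu(x)=G\big(\mu([x_1,\infty)),\ldots,\mu([x_n,\infty))\big)$.

\noindent(ii) Let $0=u_0<u_1\leq\cdots\leq u_n\leq1$. Let $(v_i)_{i=0}^n$ be the greatest convex minorant of $(u_i)_{i=0}^n$, and let $y_i:=v_i-v_{i-1}$. Then $0<y_1\leq\cdots\leq y_n$ and
\begin{equation}\label{eq_G}
 G(u_1,\ldots,u_n)=-\sum_{i=1}^n\ln(ny_i).
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
(i) We may assume that $x_1\geq\cdots\geq x_n$. Then $L_x\preceq\nu$ means that $\nu([x_i,\infty))\geq i/n$ for every $i$. If $\rho\ll\lambda$ is admissible for $G$, then its image under $Q$ is admissible for $K_\mu(x)$ by \eqref{eq_Q}, and taking images does not increase relative entropy. Conversely, if $\nu\ll\mu$ is admissible, then the measure with $\lambda$-density $(\dd\nu/\dd\mu)\circ Q$ is admissible for $G$ and has the same relative entropy.

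(ii) We have $y_1=\min_{i\geq1}u_i/i>0$ and $v_i\leq u_i$, with equality if $i=n$ or $y_i<y_{i+1}$. Put $z_i:=-\ln(ny_i)$. Let $f$ be the probability density that equals $\ee^{z_i}$ on $(v_{i-1},v_i]$ and vanishes elsewhere. It is admissible, and its relative entropy is $\frac1n\sum_iz_i$. On the other hand, every admissible $\rho\ll\lambda$ is concentrated on $(0,v_n]$. The nonnegativity of $H(\rho|f\lambda)$ and summation by parts give
\[
 H(\rho|\lambda)\geq\int\ln f\,\dd\rho=z_n+\sum_{i=1}^{n-1}(z_i-z_{i+1})\rho([0,v_i])
 \geq z_n+\sum_{i=1}^{n-1}(z_i-z_{i+1})\frac in=\frac1n\sum_{i=1}^nz_i,
\]
because $v_i=u_i$ whenever $z_i>z_{i+1}$.
\proofend

\begin{Rem}
The density $f$ above is Grenander's estimator based on $u_1,\ldots,u_n$, and \eqref{eq_G} is its log-likelihood. Part (ii) is an instance of a familiar duality in order restricted inference.
\proofend
\end{Rem}

\section{Probabilities of symmetric increasing events}\label{sec_events}

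A set $A\subset I^n$ is called symmetric and increasing if its indicator function is symmetric and increasing in every variable. Our first theorem concerns a fixed sample size.

\begin{Thm}\label{Thm_event}
Let $n\in\NN$ and $\mu\in\cP(I)$, let $A\subset I^n$ be a symmetric increasing Borel set, and put $K:=K_\mu(A)$. Then
\begin{equation}\label{eq_dom}
 \PP(\xi^{(n)}\in A)\leq\PP(G_n\geq K).
\end{equation}
If $K=\infty$, then both sides are zero. If $K<\infty$, then
\begin{equation}\label{eq_two}
 -40(2+\sqrt K)\ln^2(\ee n)\leq\ln\PP(\xi^{(n)}\in A)+K\leq2\sqrt K+2K^{1/4}\ln(\ee n).
\end{equation}
\end{Thm}

\noindent{\bf Proof.}
We may assume that $\xi_i=Q(U_i)$. By \eqref{eq_Q}, $\mu([\xi_i,\infty))\geq U_i$. Hence Lemma \ref{Lem_cost} and the monotonicity of $G$ give $K_\mu(\xi^{(n)})\leq G_n<\infty$ almost surely. If $\xi^{(n)}\in A$, then $K\leq K_\mu(\xi^{(n)})$. This proves \eqref{eq_dom}, and the upper bound in \eqref{eq_two} follows from Lemma \ref{Lem_tail}.

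For the lower bound, take $x\in A$ with $K_\mu(x)<\infty$ and $x_1\geq\cdots\geq x_n$, and put $u_i:=\mu([x_i,\infty))$. If $U_{(i)}\leq u_i$ for every $i$, then $Q(U_{(i)})\geq x_i$ for every $i$, and so $\xi^{(n)}\in A$. Since $G(u)=K_\mu(x)$, Lemma \ref{Lem_lower} gives
\[
 -\ln\PP(\xi^{(n)}\in A)\leq K_\mu(x)+40\Big(2+\sqrt{K_\mu(x)}\Big)\ln^2(\ee n).
\]
It remains to take the infimum over $x$.
\proofend

\begin{Rem}
The constants in \eqref{eq_two} depend on neither $A$ nor $\mu$. Thus, for arbitrary laws $\mu_n$ and symmetric increasing Borel sets $A_n\subset I^n$ with finite costs $K_n:=K_{\mu_n}(A_n)$,
\[
 \ln\mu_n^{\otimes n}(A_n)\sim-K_n\qquad\text{whenever}\qquad K_n/\ln^4n\to\infty.
\]
This covers moderate deviations as well as superexponentially small probabilities, and it does not require repetition invariance. We do not claim that the logarithmic factors in \eqref{eq_two} are optimal.
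\proofend
\end{Rem}

\section{Large deviations for monotone means}\label{sec_LD}

The following theorem is the main result of the paper.

\begin{Thm}\label{Thm_Cramer}
Let $(M_n)_{n\in\NN}$ be a monotone statistic on $I$, let $\mu\in\cP(I)$, and let $B=[t,\infty)$ or $B=(t,\infty)$, where $t\in\RR$. Define
\[
 J=J_\mu(B):=\inf\big\{H(\nu|\mu):\ L_x\preceq\nu\text{ for some $m\in\NN$ and $x\in I^m$ with }M_m(x)\in B\big\}.
\]
Then
\begin{equation}\label{eq_limit}
 \lim_{n\to\infty}\frac1n\ln\PP\big(M_n(\xi^{(n)})\in B\big)=-J.
\end{equation}
If $J=\infty$, then all these probabilities are zero. If $J<\infty$, then, for every $n\in\NN$,
\begin{equation}\label{eq_Chernoff}
 \PP\big(M_n(\xi^{(n)})\in B\big)\leq\PP(G_n\geq nJ)\leq\exp\big(-nJ+2\sqrt{nJ}+2(nJ)^{1/4}\ln(\ee n)\big).
\end{equation}
\end{Thm}

\noindent{\bf Proof.}
The set $A_n:=\{x\in I^n:M_n(x)\in B\}$ is symmetric and increasing, and $J=\inf_nK_\mu(A_n)/n$. Hence \eqref{eq_dom} and Lemma \ref{Lem_tail} give \eqref{eq_Chernoff} and settle the case $J=\infty$. Let $J<\infty$. By \eqref{eq_two}, it is enough to prove that $\limsup_nK_\mu(A_n)/n\leq J$.

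Take $x\in A_m$ with $x_1\geq\cdots\geq x_m$, and take $\nu$ with $L_x\preceq\nu$ and $H(\nu|\mu)<\infty$. Then $p:=\mu([x_1,\infty))>0$. For $\varepsilon\in(0,1)$ and $n\geq m/\varepsilon$, put
\[
 \nu_\varepsilon:=(1-\varepsilon)\nu+\varepsilon\mu(\,\cdot\,|[x_1,\infty)),
\]
and define $y\in I^n$ by $y_i:=x_j$ for $\lceil(j-1)n/m\rceil<i\leq\lceil jn/m\rceil$. We have $L_x\preceq L_y$, so $y\in A_n$ by \eqref{eq_order}. Further, $\nu_\varepsilon([x_m,\infty))=1$ and
\[
 \nu_\varepsilon([x_j,\infty))\geq(1-\varepsilon)\frac jm+\varepsilon\geq\frac jm+\frac\varepsilon m\geq\frac{\lceil jn/m\rceil}n,\qquad j<m.
\]
Thus $L_y\preceq\nu_\varepsilon$. By the convexity of relative entropy,
\[
 K_\mu(A_n)/n\leq H(\nu_\varepsilon|\mu)\leq H(\nu|\mu)+\varepsilon\ln(1/p).
\]
Let $n\to\infty$ and then $\varepsilon\to0$, and take the infimum over $m$, $x$ and $\nu$.
\proofend

\medskip
Lower tails are obtained by applying the theorem to the monotone statistic $x\mapsto-M_n(-x)$ on $-I$.

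When the statistic comes from a functional on distributions, the rate takes the form predicted by the contraction principle, even though that principle need not apply. Let $\cP_c(I)$ be the union of the sets $\cP([a,b])$ over all compact intervals $[a,b]\subset I$. Each $\cP([a,b])$ carries the weak topology.

\begin{Thm}\label{Thm_LDP}
Let $T:\cP_c(I)\to\RR$ be increasing with respect to $\preceq$, let $\mu\in\cP(I)$, and put $T_n:=T(L_{\xi^{(n)}})$.
\begin{enumerate}[(i)]
\item If $T$ is lower semicontinuous on each $\cP([a,b])$, then, for every $t\in\RR$,
\[
 \lim_{n\to\infty}\frac1n\ln\PP(T_n>t)=-\inf\{H(\nu|\mu):\nu\in\cP_c(I),\ T(\nu)>t\}.
\]
If $T$ is upper semicontinuous on these sets, then the same holds with $<t$ in place of $>t$ on both sides.
\item Suppose that $T$ is continuous on each $\cP([a,b])$. Let
\[
 j(t):=\inf\{H(\nu|\mu):\nu\in\cP_c(I),\ T(\nu)=t\},\qquad t\in\RR,
\]
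and let $j_*$ be the lower semicontinuous envelope of $j$. Then, for every open $O\subset\RR$ and every closed $C\subset\RR$,
\[
 \liminf_{n\to\infty}\frac1n\ln\PP(T_n\in O)\geq-\inf_Oj_*,\qquad
 \limsup_{n\to\infty}\frac1n\ln\PP(T_n\in C)\leq-\inf_Cj_*.
\]
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
(i) By reflection, it suffices to treat the upper tail. The functions $x\mapsto T(L_x)$ form a monotone statistic, so we only have to identify $J=J_\mu((t,\infty))$.

Let $\nu\in\cP([a,b])$ and $T(\nu)>t$. Let $x\in I^m$ consist of $a$ and the lower quantiles of $\nu$ of orders $1/m,\ldots,(m-1)/m$. Then $L_x\preceq\nu$, and $L_x\to\nu$ weakly as $m\to\infty$. Hence $T(L_x)>t$ for large $m$, and $J\leq H(\nu|\mu)$.

Conversely, let $T(L_x)>t$, $L_x\preceq\nu$ and $H(\nu|\mu)<\infty$. Then $\nu$ has no mass below $\min_ix_i$. Write $x^*:=\max_ix_i$. Let $\nu_b$ agree with $\nu$ below $x^*$, be a constant multiple of $\nu$ on $[x^*,b]$, vanish above $b$, and have total mass one. This is possible once $\nu([x^*,b])>0$. Then $\nu_b\in\cP_c(I)$ and $L_x\preceq\nu_b$, so $T(\nu_b)>t$. As $[x^*,b]$ increases to $I\cap[x^*,\infty)$, dominated convergence gives $H(\nu_b|\mu)\to H(\nu|\mu)$. This proves (i).

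(ii) Let $\nu\in\cP_c(I)$, $T(\nu)\in O$ and $H(\nu|\mu)<\infty$. When sampling from $\nu$, almost surely $T_n\to T(\nu)$ and $\frac1n\sum_{i=1}^n\ln\frac{\dd\nu}{\dd\mu}(\xi_i)\to H(\nu|\mu)$. The usual change of measure now gives the lower bound, since $\inf_Oj=\inf_Oj_*$.

For the upper bound, condition $\mu$ on compact intervals increasing to $I$. Along a subsequence, this gives $\mu_k\in\cP_c(I)$ with $H(\mu_k|\mu)\to0$ and $T(\mu_k)\to t_0\in[-\infty,\infty]$. If $t_0<s<T(\nu)$ and $k$ is large, then $T$ takes the value $s$ at some mixture of $\nu$ and $\mu_k$. By the convexity of relative entropy, $j$ is therefore increasing on $(t_0,\infty)$. Similarly, it is decreasing on $(-\infty,t_0)$.

If $t_0$ belongs to the closure of $C$ in $[-\infty,\infty]$, then $\inf_Cj_*=0$, and there is nothing to prove. (For infinite $t_0$, this uses the monotonicity just shown.) Otherwise $C\cap(t_0,\infty)$ is either empty or has a least element $b$. In the latter case, for small $\varepsilon>0$, part (i) gives
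\[
 \limsup_{n\to\infty}\frac1n\ln\PP\big(T_n\in C\cap(t_0,\infty)\big)\leq-\inf_{t>b-\varepsilon}j(t)=-\inf_{|t-b|<\varepsilon}j(t).
\]
The right side tends to $-j_*(b)$ as $\varepsilon\to0$. The set $C\cap(-\infty,t_0)$ is handled in the same way.
\proofend

\begin{Rem}
(i). Theorem \ref{Thm_LDP} restricts $T$ only on compact intervals, while $\mu$ may have arbitrary tails. For compactly supported $\mu$, part (ii) is the usual consequence of Sanov's theorem. The point is that monotonicity replaces the tail conditions otherwise used to pass to general $\mu$.

(ii). Neither (ii) nor (iii) of Definition \ref{Def_mon} can be omitted from Theorem \ref{Thm_Cramer}. Let $\mu=\lambda$ and $t=1/2$. If $M_n$ is the maximum for even $n$ and the minimum for odd $n$, then only (iii) fails. If the choice depends instead on the parity of the number of distinct observations, then only (ii) fails. In both cases the limit in \eqref{eq_limit} does not exist.

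(iii). Theorem \ref{Thm_event} fails for observations in $\RR^2$ with the coordinatewise order. Let $\mu$ be uniform on a segment of the line $a+b=0$, and let $A$ be the event that all observations $(a,b)$ satisfy $a+b\geq0$. Then $A$ has probability one and infinite cost.
\proofend
\end{Rem}

\section{An extremal monotone mean}\label{sec_sharp}

The entropy cost with respect to the exponential law is itself a mean, and this mean turns the first inequality of \eqref{eq_Chernoff} into an equality.

\begin{Thm}\label{Thm_sharp}
Let $I=[0,\infty)$, let $\mu$ be the exponential law with parameter $1$, and let $E_n(x):=K_\mu(x)/n$ for $x\in I^n$. Then $(E_n)_{n\in\NN}$ is a monotone mean, and each $E_n$ is continuous. For every $t>0$, its rate is $J_\mu([t,\infty))=t$, and
\[
 \PP\big(E_n(\xi^{(n)})\geq t\big)=\PP(G_n\geq nt),\qquad n\in\NN.
\]
Moreover, for fixed $t>0$,
\[
 \ln\PP\big(E_n(\xi^{(n)})\geq t\big)=-nt+2\sqrt{nt}+O(n^{1/4}\ln n)\qquad\text{as $n\to\infty$.}
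\]
In particular, the coefficient of $\sqrt{nJ}$ in \eqref{eq_Chernoff} cannot be decreased.
\end{Thm}

\noindent{\bf Proof.}
By definition, $E_n(x)$ depends only on $L_x$ and is increasing with respect to $\preceq$. By Lemma \ref{Lem_cost}, $nE_n(x)=G(\ee^{-x_1},\ldots,\ee^{-x_n})$. Formula \eqref{eq_G} shows that $E_n$ is continuous and that $E_1(x)=x$. The rate equals $\inf\{E_m(x):m\in\NN,\ E_m(x)\geq t\}=t$. Since the variables $\ee^{-\xi_i}$ are uniform, $nE_n(\xi^{(n)})$ has the law of $G_n$.

The upper half of the asymptotic formula is \eqref{eq_Chernoff}. For the lower half, apply \eqref{eq_tail_lower} with $K=nt$ and $r=\lfloor\sqrt{nt}\rfloor$. For large $n$ we have $1\leq r\leq n/2$, and therefore
\[
 \prod_{i=1}^r\Big(1-\frac in\Big)\geq\ee^{-r(r+1)/n}\geq\ee^{-2t},\qquad
 \frac{K^r}{(r!)^2}\geq\frac{r^{2r}}{(r!)^2}\geq\frac{\ee^{2r-2}}r.
\]
Hence $\ln\PP(G_n\geq nt)\geq-nt+2\sqrt{nt}-O(\ln n)$.
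\proofend

\section{Chernoff's bound for smooth monotone means}\label{sec_char}

We now ask when the first equality in \eqref{eq_BP} holds, that is, when no correction is needed in \eqref{eq_Chernoff}. In this section $I$ is open. For a finitely supported signed measure $v$, we write $v(f):=\int f\,\dd v$. For a finite set $F$, the simplex of probability measures on $F$ is denoted by $\cP(F)$.

\begin{Def}[Smooth monotone mean]
A monotone mean is called smooth if $M_n(x)=T(L_x)$ for a real function $T$ on the finitely supported laws on $I$ with the following property. For each such law $\nu$, there is a continuous and strictly increasing function $\varphi_\nu:I\to\RR$ with $\nu(\varphi_\nu)=0$ such that, for every finite $F\subset I$ containing the support of $\nu$,
\begin{equation}\label{eq_smooth}
 T(\nu')=T(\nu)+(\nu'-\nu)(\varphi_\nu)+o(\|\nu'-\nu\|)\qquad\text{as $\nu'\to\nu$ in $\cP(F)$.}
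\end{equation}
\end{Def}

Thus $\varphi_\nu$ is the influence function of $T$ at $\nu$. Such a $T$ is continuous on each $\cP(F)$. Differentiation along segments shows that it is strictly increasing with respect to $\preceq$.

\begin{Thm}\label{Thm_char}
For a smooth monotone mean on an open interval $I$, the following assertions are equivalent.
\begin{enumerate}[(i)]
\item For every $\mu\in\cP(I)$ and $t\in I$,
\[
 \lim_{n\to\infty}\PP\big(M_n(\xi^{(n)})\geq t\big)^{1/n}=\sup_{n\in\NN}\PP\big(M_n(\xi^{(n)})\geq t\big)^{1/n},
\]
and the same equality holds with $\leq t$ in place of $\geq t$.
\item These two equalities hold for every finitely supported $\mu\in\cP(I)$ and every $t\in I$.
\item The mean is a $\psi$-estimator: there is a function $\psi:I^2\to\RR$ such that
\[
 \sign(M_n(x)-t)=\sign\sum_{i=1}^n\psi(x_i,t),\qquad n\in\NN,\ x\in I^n,\ t\in I.
\]
\end{enumerate}
In this case one can take $\psi(x,t):=\varphi_{\delta_t}(x)$.
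\end{Thm}

\noindent{\bf Proof.}
The limits exist by Theorem \ref{Thm_Cramer}. Under (iii), a concatenation of samples with means at least $t$ has mean at least $t$. Hence $\PP(M_{kn}(\xi^{(kn)})\geq t)\geq\PP(M_n(\xi^{(n)})\geq t)^k$, and likewise for the lower tail. This gives (i), which contains (ii).

Assume (ii), fix $t\in I$, and write $\psi:=\varphi_{\delta_t}$, so that $\psi(t)=0$. We will prove that
\begin{equation}\label{eq_claim}
 T(\nu)\geq t\quad\Longrightarrow\quad\nu(\psi)\geq0
\end{equation}
for all finitely supported $\nu$. If $T(\nu)>t$, then \eqref{eq_claim} also applies to $(1-s)\nu+s\delta_z$ with $z<t$ and small $s>0$, which yields $\nu(\psi)>0$. Reflection gives the same implications with the inequalities reversed. So \eqref{eq_claim} implies (iii).

Suppose that \eqref{eq_claim} fails. Call a finite set $F\subset I\setminus\{t\}$ \emph{bad} if it fails for some $\nu\in\cP(F\cup\{t\})$. Such a $\nu$ charges a point below $t$, because $\nu(\psi)<0$. It also charges a point above $t$, because $T$ is strictly increasing. Choose a bad set $F$ of least cardinality and a function $h:F\to(0,\infty)$, and set $h(t):=0$. Define
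\[
 \cA:=\{\nu\in\cP(F\cup\{t\}):T(\nu)\geq t\},\qquad
 \eta:=\sup_{\nu\in\cA\setminus\{\delta_t\}}\frac{-\nu(\psi)}{\nu(h)}\in(0,\infty).
\]
By \eqref{eq_smooth} at $\delta_t$, there is $\theta>0$ such that the quotient is at most $\eta/2$ when $\nu(F)<\theta$. Since $\cA$ is compact, the supremum is attained at some $\nu^*$. We have $\nu^*(\psi)<0$, so the support $S$ of $\nu^*$ contains $F$ by minimality. With $w:=\psi+\eta h$ and $c:=\frac\eta2\min_Fh$, we obtain $w(t)=0$, $\nu^*(w)=0$ and
\begin{equation}\label{eq_w}
 \nu(w)\geq0\ \text{ for }\nu\in\cA,\qquad \nu(w)\geq c\,\nu(F)\ \text{ for }\nu\in\cA\text{ with }\nu(F)<\theta.
\end{equation}

\emph{Step 1. We can choose $F$ and $h$ so that the values of $w$ on $F$ generate a dense subgroup of $\RR$.}
It suffices to ensure that $w|_F$ is not a real multiple of an integer vector. If $|F|\geq3$, choose $h$ outside the countably many subspaces spanned by $\psi|_F$ and one vector of $\ZZ^F$.

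Now let $F=\{z,y\}$ with $z<t<y$. Then $w(z)<0<w(y)$. By \eqref{eq_w} and $\nu^*(w)=0$, the ratio $w(y)/|w(z)|$ equals the maximum $r(y)$ of $\nu(\{z\})/\nu(\{y\})$ over $\cA\setminus\{\delta_t\}$. Since $\psi$ is continuous and $T$ is increasing, $\{z,y'\}$ is bad for all $y'$ in a right neighbourhood of $y$. Take $y'<y''$ in that neighbourhood, and move the atom at $y'$ of a maximizer for $r(y')$ to $y''$. The value of $T$ then exceeds $t$, and it still does so after a small mass is moved from $y''$ to $z$. Hence $r(y')<r(y'')$. Being injective on an interval, $r$ takes an irrational value, and we replace $y$ by a point where it does.

\emph{Step 2. There are $n\in\NN$ and $x\in S^n$ such that $x\neq(t,\ldots,t)$, $M_n(x)\geq t$ and $\sum_iw(x_i)<c/2$.}
Let $V$ be the space of signed measures on $S$ with total mass zero, and write $\varphi:=\varphi_{\nu^*}$. If $v\in V$ and $v(\varphi)>0$, then $\nu^*+sv\in\cA$ for small $s>0$, and so $v(w)\geq0$. Neither $\varphi$ nor $w$ is constant on $S$. Therefore the linear forms $v\mapsto v(\varphi)$ and $v\mapsto v(w)$ on $V$ are positive multiples of each other.

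By Step 1, there is $N_0\in\ZZ^S$ with $0<N_0(w)<c/2$. By Dirichlet's approximation theorem, there are integers $q_k\to\infty$ and vectors $P_k\in\ZZ^S$ with $P_k-q_k\nu^*\to0$. Put $N_k:=P_k+N_0$ and $n_k:=N_k(S)$. Then
\[
 N_k-n_k\nu^*\to v:=N_0-N_0(S)\nu^*\in V,\qquad N_k(w)\to v(w)=N_0(w)\in(0,c/2).
\]
In particular, $v(\varphi)>0$. For large $k$, all entries of $N_k$ are positive, and \eqref{eq_smooth} gives
\[
 T(N_k/n_k)=T(\nu^*)+\frac{v(\varphi)+o(1)}{n_k}>t.
\]
A sample with multiplicities $N_k$ has the required properties.

\emph{Step 3. A law that violates (ii).}
Fix $\varepsilon\in(0,1)$ with $\theta\ln(1/\varepsilon)\geq\ln(|F|+1)$. For $\beta>0$, let $\mu$ be proportional to the weights $\pi(t):=1$ and $\pi(z):=\varepsilon\ee^{-\beta w(z)}$, $z\in F$. Let $Z_m$ be the sum of $\prod_{i=1}^m\pi(y_i)$ over all $y\in(F\cup\{t\})^m$ with $M_m(y)\geq t$. Assertion (ii) says that $Z_n^{1/n}\leq\lim_mZ_m^{1/m}$.

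These samples have at most $(m+1)^{|F|+1}$ different empirical measures. Those with empirical measure $\nu\in\cA$ contribute at most $\ee^{m\Phi(\nu)}$ to $Z_m$, where
\[
 \Phi(\nu):=-\sum_z\nu(\{z\})\ln\nu(\{z\})-\beta\nu(w)+\nu(F)\ln\varepsilon.
\]
If $\nu(F)\geq\theta$, then $\Phi(\nu)\leq0$ by \eqref{eq_w} and the choice of $\varepsilon$. If $\nu(F)<\theta$, then \eqref{eq_w} and Jensen's inequality give
\[
 \Phi(\nu)\leq-\sum_z\nu(\{z\})\ln\nu(\{z\})-\beta c\,\nu(F)\leq\ln\big(1+|F|\ee^{-\beta c}\big).
\]
On the other hand, both $(t,\ldots,t)$ and the sample from Step 2 contribute to $Z_n$. Consequently,
\[
 1+\varepsilon^n\ee^{-\beta c/2}\leq Z_n\leq\big(1+|F|\ee^{-\beta c}\big)^n.
\]
Since $n$ and $\varepsilon$ do not depend on $\beta$, this is false for large $\beta$. The contradiction proves \eqref{eq_claim}.
\proofend

\begin{Rem}
Assertion (iii) is the property of deviation means on which the proof of Theorem \ref{Thm_BP} rests. Within the smooth class, Theorem \ref{Thm_char} is thus a converse of that result. Barczy and P\'ales \cite{BarPalAx} characterize generalized $\psi$-estimators by deterministic axioms. Our proof uses smoothness at every step, and we make no claim about nonsmooth means.
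\proofend
\end{Rem}

\section{Examples for large deviation theorems}\label{sec_ex}

In the first three examples the law $\mu$ is arbitrary.

\begin{Ex}[L-statistics and von Mises statistics]
Let $w:(0,1)\to[0,\infty)$ be integrable, and let $h:I^k\to\RR$ be continuous and increasing in every variable. Write $F_\nu^{-1}$ for the increasing quantile function of $\nu$. The functionals
\[
 T(\nu)=\int_0^1F_\nu^{-1}(s)w(s)\,\dd s\qquad\text{and}\qquad T(\nu)=\int h\,\dd\nu^{\otimes k}
\]
are increasing, and they are continuous on each $\cP([a,b])$. By Theorem \ref{Thm_LDP}, their sample versions satisfy the full large deviation principle. No trimming, no bound on $w$ and no integrability of $h(\xi_1,\ldots,\xi_k)$ are required.
\proofend
\end{Ex}

\begin{Ex}[Risk measures]
Let $T$ be a law invariant convex risk measure on bounded losses, with the convention that larger losses have larger risk. By Jouini et al.\ \cite{JouSchTou}, it is lower semicontinuous under bounded almost sure convergence. Passing to quantile functions, we see that it is lower semicontinuous on each $\cP([a,b])$. Part (i) of Theorem \ref{Thm_LDP} gives the exact exponential rate of the probability that the empirical risk exceeds a given level.
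\proofend
\end{Ex}

\begin{Ex}[Elementary symmetric means]
Let $I=(0,\infty)$, let $c\in(0,1)$ be rational, and let $n$ run through the positive integers for which $k:=cn$ is an integer. With $e_k$ the $k$th elementary symmetric polynomial, consider
\[
 S_n(x):=\Big(e_k(x)\Big/\binom nk\Big)^{1/k},\qquad
 T_c(\nu):=\inf_{y>0}\,y\exp\Big(\frac1c\int\ln\Big(1-c+\frac{cz}y\Big)\nu(\dd z)\Big).
\]
Hal\'asz and Sz\'ekely \cite{HalSze} proved a strong law for $S_n$, and Bochi et al.\ \cite{BocIomPon} studied the functional $T_c$ and compared it with $S_n$. For $\nu\in\cP([a,b])$ the infimum is attained in $[a,b]$, so $T_c$ is continuous there. It is also increasing.

A short form of the comparison suffices for us. At the minimizer $r>0$ of $r^{-k}\prod_i(1+rx_i)$, the numbers $e_l(x)r^l/\prod_i(1+rx_i)$, $0\leq l\leq n$, form the law of a sum of independent Bernoulli variables with mean $k$. An integer mean of such a sum is a mode (Darroch \cite{Darr}), so the $k$th number lies in $[1/(n+1),1]$. Applying this to $x$ and to $(1,\ldots,1)$, and substituting $r=c/((1-c)y)$, we get
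\[
 |\ln S_n(x)-\ln T_c(L_x)|\leq\frac{\ln(n+1)}k,\qquad x\in I^n.
\]
Theorem \ref{Thm_LDP} now yields
\[
 \frac1n\ln\PP\big(S_n(\xi^{(n)})>t\big)\to-\inf\{H(\nu|\mu):\nu\in\cP_c(I),\ T_c(\nu)>t\}
\]
at every $t>0$ where the right side is continuous, and likewise for the lower tail.
\proofend
\end{Ex}

\begin{Ex}[Failure of Chernoff's bound]
Let $M_n$ be the average of the arithmetic and the geometric mean on $(0,\infty)$. This is a smooth monotone mean. A $\psi$-estimator does not change when its own value is appended to the sample, whereas $M_2(1,9)=4\neq M_3(1,9,4)$. By Theorem \ref{Thm_char}, Chernoff's bound fails for this mean in at least one tail, for some finitely supported law, although it always holds for the two means being averaged. The corrected bound \eqref{eq_Chernoff} remains valid.
\proofend
\end{Ex}

\appendix
\section{Appendix: Auxiliary results}

We use the notation
\[
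 g_k:=\frac{k!\,\ee^k}{k^k},\qquad b_k:=\frac1{kg_k}=\frac{k^{k-1}\ee^{-k}}{k!},\qquad \chi(z):=z-1+\ee^{-z}.
\]
Stirling's bounds read $\sqrt{2\pi k}\leq g_k\leq\ee\sqrt k$. The numbers $b_k$ form the Borel distribution, whose convolution powers are known (see, e.g., Pitman \cite[Chapter 6]{Pit}):
\begin{equation}\label{eq_Borel}
 \sum_{k=1}^\infty b_k=1,\qquad
 \sum_{k_1+\cdots+k_m=n}b_{k_1}\cdots b_{k_m}=\frac mn\,\frac{\ee^{-n}n^{n-m}}{(n-m)!},\qquad 1\leq m\leq n.
\end{equation}
Here and below the $k_j$ are positive integers. We also have
\begin{equation}\label{eq_chi}
 \chi(z)\geq\frac{z^2}{2+\max(z,0)},\qquad z\in\RR.
\end{equation}
For $z\leq0$ this follows from the exponential series, and for $z\geq0$ it is equivalent to $\tanh(z/2)\leq z/2$.

The first lemma is a version of the representation of Groeneboom and Pyke \cite{GroPyk}.

\begin{Lem}\label{Lem_law}
For every Borel measurable $f:\RR\to[0,\infty)$,
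\[
 \EE(f(G_n))=g_n\sum_{m=1}^n\frac1{m!}\sum_{k_1+\cdots+k_m=n}b_{k_1}\cdots b_{k_m}
 \int_{W_k}f\Big(\sum_{j=1}^mw_j\Big)\ee^{-\sum_jw_j}\,\dd w,
\]
where $W_k:=\{w\in\RR^m:\sum_jk_j\ee^{-w_j/k_j}<n\}$.
\end{Lem}

\noindent{\bf Proof.}
Put $U_{(0)}:=0$. The spacings $U_{(i)}-U_{(i-1)}$, $1\leq i\leq n$, have the constant density $n!$ on the set of positive vectors with sum less than $1$. Divide them into consecutive blocks of sizes $k_1,\ldots,k_m$, with sums $\ell_1,\ldots,\ell_m$. These blocks are the maximal linear pieces of the convex minorant of $(U_{(i)})_{i=0}^n$ exactly when $\ell_1/k_1<\cdots<\ell_m/k_m$ and, within each block, the partial sums lie above their chord.

The volume of the positive $k$-vectors with sum in $\dd\ell$ is $\ell^{k-1}\dd\ell/(k-1)!$. For almost every such vector, exactly one cyclic shift has its partial sums above the chord, namely the one that starts where the path minus the chord is smallest. Therefore the pieces have the density $n!\prod_j\ell_j^{k_j-1}/k_j!$ on the set where the slopes increase and $\sum_j\ell_j<1$.

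By \eqref{eq_G}, $G_n=\sum_jw_j$ with $w_j:=k_j\ln(k_j/(n\ell_j))$. This expression and the density are symmetric in the pairs $(k_j,\ell_j)$, so the order condition can be replaced by the factor $1/m!$. Finally, $\ell^{k-1}|\dd\ell|/k!=(\ee/n)^kb_k\ee^{-w}|\dd w|$.
\proofend

\begin{Lem}\label{Lem_tail}
For $n\in\NN$, $K\in[0,\infty)$ and $r\in\{0,\ldots,n-1\}$,
\begin{align}
 \PP(G_n\geq K)&\leq\exp\big(-K+2\sqrt K+2K^{1/4}\ln(\ee n)\big),\label{eq_tail_upper}\\
 \PP(G_n\geq K)&\geq\frac{\ee^{-K}}n\,\frac{K^r}{(r!)^2}\prod_{i=1}^r\Big(1-\frac in\Big).\label{eq_tail_lower}
\end{align}
\end{Lem}

\noindent{\bf Proof.}
By \eqref{eq_chi}, the set $\{\chi\leq y\}$ is contained in $[-\sqrt{2y},\,y+\sqrt{2y}\,]$ for $y\geq0$. Hence, for $a>0$,
\[
 \int_\RR\ee^{-a\chi(z)}\,\dd z\leq\int_0^\infty a\ee^{-ay}\big(y+2\sqrt{2y}\big)\,\dd y=\frac1a+\sqrt{\frac{2\pi}a}.
\]
On $W_k$ we have $\sum_jw_j\geq\sum_jk_j\chi(w_j/k_j)$. Thus, for $s\in(0,1]$,
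\[
 \int_{W_k}\ee^{-s\sum_jw_j}\,\dd w\leq\prod_{j=1}^m\Big(\frac1s+\sqrt{\frac{2\pi k_j}s}\Big).
\]
Lemma \ref{Lem_law}, together with $\sum_kb_k=1$ and $b_k\sqrt{2\pi k}\leq1/k$, gives
\[
 \EE\big(\ee^{(1-s)G_n}\big)\leq g_n\exp\bigg(\sum_{k=1}^nb_k\Big(\frac1s+\sqrt{\frac{2\pi k}s}\Big)\bigg)
 \leq g_n\exp\Big(\frac1s+\frac{\ln(\ee n)}{\sqrt s}\Big).
\]
For $K\geq1$, inequality \eqref{eq_tail_upper} follows from Markov's inequality with $s=K^{-1/2}$, since $\ln g_n\leq\ln(\ee n)$. For $K<1$, its right side is at least $1$.

To prove \eqref{eq_tail_lower}, keep only the term $m=r+1$ in Lemma \ref{Lem_law}, and restrict the integral to $(0,\infty)^m\subset W_k$. The integral becomes the probability that a sum of $r+1$ independent standard exponential variables is at least $K$. This is at least $\ee^{-K}K^r/r!$. By \eqref{eq_Borel}, its coefficient is
\[
 \frac{g_n}{m!}\,\frac mn\,\frac{\ee^{-n}n^{n-m}}{(n-m)!}=\frac1{n\,r!}\prod_{i=1}^r\Big(1-\frac in\Big).
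\]
This proves the lemma.
\proofend

\begin{Lem}\label{Lem_lower}
If $0<u_1\leq\cdots\leq u_n\leq1$, then
\[
 -\ln\PP(U_{(i)}\leq u_i,\ i=1,\ldots,n)\leq G(u)+40\big(2+\sqrt{G(u)}\big)\ln^2(\ee n).
\]
\end{Lem}

\noindent{\bf Proof.}
We first treat boundaries with few linear pieces. Let $y'_1,\ldots,y'_n>0$ satisfy $y'_1+\cdots+y'_i\leq u_i$ for all $i$, and suppose that this sequence consists of $m$ constant runs. We claim that
\begin{equation}\label{eq_polygon}
 -\ln\PP(U_{(i)}\leq u_i,\ i=1,\ldots,n)\leq-\sum_{i=1}^n\ln(ny'_i)+\frac32m\ln(\ee n).
\end{equation}
Starting at $0$, lay down consecutive intervals of lengths $y'_i$. Let the $j$th run consist of $k_j$ intervals of total length $\ell_j$. The probability that, for every $j$, the $j$th run receives exactly $k_j$ of the points $U_1,\ldots,U_n$ is
\[
 n!\prod_{j=1}^m\frac{\ell_j^{k_j}}{k_j!}=\frac{g_n}{g_{k_1}\cdots g_{k_m}}\prod_{i=1}^n(ny'_i).
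\]
Given this event, the runs are independent, and the counts in the intervals of a run are exchangeable. At least one cyclic shift of these counts has its $i$th partial sum at least $i$ for every $i$. So, with conditional probability at least $\prod_jk_j^{-1}$, all runs have this property, and then $U_{(i)}\leq y'_1+\cdots+y'_i$ for all $i$. As $g_n\geq1$ and $k_jg_{k_j}\leq(\ee n)^{3/2}$, we obtain \eqref{eq_polygon}.

Next we approximate the convex minorant by such a boundary. Let $y_i$ be as in Lemma \ref{Lem_cost}, and put $z_i:=-\ln(ny_i)$, $G:=G(u)$ and $R:=2+\sqrt G$. If $R\geq n$, then the lemma follows from \eqref{eq_polygon} with $y'=y$. Assume that $R<n$. Since $\sum_iy_i\leq1$, we have $\sum_i\chi(z_i)\leq G\leq R^2$. By \eqref{eq_chi}, at most $2R$ indices satisfy $|z_i|>R$, and for them we put $y'_i:=y_i$. Again by \eqref{eq_chi},
\begin{equation}\label{eq_squares}
 \sum_{|z_i|\leq R}z_i^2\leq2RG\leq2R^3.
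\end{equation}

Partition $[-R,R]$ into cells, namely $[-1/n,1/n]$ and intervals on which $|z|$ varies by a factor of at most $1+1/R$. At most $3+8R\ln n\leq8R\ln(\ee n)$ cells are needed. A cell containing $z$ has length at most $\max(2/n,|z|/R)$.

Consider a cell of length $\Delta$ that contains $k\geq1$ of the $z_i$. The corresponding indices are consecutive, and their $y_i$ lie in an interval $[\alpha,\beta]$ with $\ln(\beta/\alpha)=\Delta$. Let $\sigma$ be the sum of these $y_i$. Replace them by an increasing sequence of numbers $y'_i\in[\alpha,\beta]$ with sum $\sigma$, all but at most one of which equal $\alpha$ or $\beta$. The $l$th partial sum of the new block is $\max(l\alpha,\sigma-(k-l)\beta)$, which does not exceed that of the old block.

By Hoeffding's lemma for a two-point distribution, the logarithm exceeds its chord on $[\alpha,\beta]$ by an amount between $0$ and $\Delta^2/8$. The chord is affine and the sum $\sigma$ is preserved. Hence the replacement increases $-\sum_i\ln(ny_i)$ by at most $k\Delta^2/8$. By \eqref{eq_squares}, the total increase over all cells is at most $(4/n+2R)/8\leq R$.

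The new sequence has at most three runs for each cell, and thus at most $26R\ln(\ee n)$ runs in all. So the right side of \eqref{eq_polygon} is at most $G+R+39R\ln^2(\ee n)$, which completes the proof.
\proofend

\begin{thebibliography}{99}
\small

\bibitem{BarPal} M. Barczy and Zs. P\'ales. Limit theorems for deviation means of independent and identically distributed random variables. arXiv:2112.05183, 2021.

\bibitem{BarPalAx} M. Barczy and Zs. P\'ales. Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240, 2024.

\bibitem{BocIomPon} J. Bochi, G. Iommi and M. Ponce. The Hal\'asz--Sz\'ekely barycenter. \emph{Proc. Edinb. Math. Soc.}, 65:881--911, 2022.

\bibitem{Boi} H. Boistard. Large deviations for L-statistics. \emph{Statist. Decisions}, 25:89--125, 2007.

\bibitem{CerPet} R. Cerf and P. Petit. A short proof of Cram\'er's theorem in $\RR$. \emph{Amer. Math. Monthly}, 118:925--931, 2011.

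\bibitem{Csi} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12:768--793, 1984.

\bibitem{Dar} Z. Dar\'oczy. \"Uber eine Klasse von Mittelwerten. \emph{Publ. Math. Debrecen}, 19:211--217, 1972.

\bibitem{Darr} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.

\bibitem{EicLow} P. Eichelsbacher and M. L\"owe. A large deviation principle for $m$-variate von Mises-statistics and $U$-statistics. \emph{J. Theoret. Probab.}, 8:807--824, 1995.

\bibitem{Gre} U. Grenander. On the theory of mortality measurement. II. \emph{Skand. Aktuarietidskr.}, 39:125--153, 1956.

\bibitem{GroOosRuy} P. Groeneboom, J. Oosterhoff and F. H. Ruymgaart. Large deviation theorems for empirical probability measures. \emph{Ann. Probab.}, 7:553--586, 1979.

\bibitem{GroPyk} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.}, 11:328--345, 1983.

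\bibitem{HalSze} G. Hal\'asz and G. J. Sz\'ekely. On the elementary symmetric polynomials of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.}, 28:397--400, 1976.

\bibitem{Hoe} W. Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36:369--401, 1965.

\bibitem{Jaf} A. Q. Jaffe. Fr\'echet means in infinite dimensions. arXiv:2410.17214, 2024.

\bibitem{JouSchTou} E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.}, 9:49--71, 2006.

\bibitem{KisShu} G. Kiss and E. Shulman. N-ary quasi-arithmetic means and families without regularity. arXiv:2606.05221, 2026.

\bibitem{Kol} A. N. Kolmogorov. Sur la notion de la moyenne. \emph{Atti Accad. Naz. Lincei Rend.}, 12:388--391, 1930.

\bibitem{Pit} J. Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer, 2006.

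\bibitem{Sch} A. Schied. Cram\'er's condition and Sanov's theorem. \emph{Statist. Probab. Lett.}, 39:55--60, 1998.

\bibitem{Spa} E. Sparre Andersen. On the fluctuations of sums of random variables II. \emph{Math. Scand.}, 2:195--223, 1954.

\bibitem{Web} S. Weber. Distribution-invariant risk measures, entropy, and large deviations. \emph{J. Appl. Probab.}, 44:16--40, 2007.

\end{thebibliography}

\end{document}
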